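# Optimal Regret with Algorithmic Instruments When Some Agents Never Comply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngo, Stapleton, Syrgkanis and Wu (2021) study a planner who recommends treatments to Bayesian agents whose private types affect both their beliefs and their baseline rewards. For $k$ treatments they obtain regret $O(k\sqrt{kT\log(kT)})$ when all agents share a prior ranking and all eventually comply. We improve this to $6\sqrt{kT}$ for large $T$, which is minimax optimal up to the constant, and we drop both conditions. We also determine what lasting non-compliance costs. Each prior has a *resistance*, which measures how accurate advice must be for its holder to follow it. If the fraction of agents with resistance above $r$ decays as $r^{-\alpha}$, our regret is $O(\sqrt T)$ for $\alpha>1$, $O(\sqrt{T\log T})$ for $\alpha=1$, and $O(T^{1-\alpha/2})$ for $\alpha<1$. We prove matching lower bounds in all three regimes, for truncated Gaussian priors and a planner who knows the population.

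## 1 Introduction

In a voluntary trial, a treatment can be recommended but not imposed. Participants who decline it may differ from those who accept it, which biases any direct comparison. Their willingness to accept also changes as they come to expect better-informed advice. Ngo et al. (2021) capture both effects in a sequential game and use the planner's recommendations as instrumental variables (IVs).

Their main results, for large $T$, are regret $O(\sqrt{T\log T})$ for one treatment and a control, and $O(k\sqrt{kT\log(kT)})$ for $k$ treatments. The second bound assumes a common prior ranking of the treatments and a compliant fraction above $1/k$. Both use constants computed from the priors. Both also rely on eventual full compliance, since the analysis charges no regret once a winner is declared.

Evidence seldom convinces everybody. We therefore allow infinitely many types, with no hardest one to persuade, so that some agents may refuse in every round. Our bounds depend on the distribution of one number per type, its resistance $r(u)$.

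**Optimal regret for $k$ treatments.** If $\mathbb E[r\log^2 r]<\infty$, our policy has regret at most $6\sqrt{kT}$ for all large $T$ (Theorem 5.2). Resistance is bounded in the setting of Ngo et al., so this improves their bound by a factor of order $k\sqrt{\log(kT)}$. In place of their conditions on rankings and compliance rates, we assume that some finite policy satisfies the IV rank condition. With Gaussian noise, such a policy must exist if sublinear regret is possible at all (Proposition 2.3).

**The cost of lasting non-compliance.** When resistance has tail $r^{-\alpha}$, the regret becomes $O(\sqrt{T\log T})$ at $\alpha=1$ and $O(T^{1-\alpha/2})$ for $\alpha<1$ (Theorem 5.2).

**Lower bounds.** For each $\alpha>0$, we give one fixed population on which no policy improves these rates, including the logarithm at $\alpha=1$ (Theorem 6.2). Richer messages cannot restore $\sqrt T$ regret when $\alpha<1$ (Proposition 6.3).

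### 1.1 Related Work

Incentivized exploration originates with Kremer et al. (2014). Mansour et al. (2015) introduced hidden exploration and showed that a well-initialized elimination race is incentive compatible. Ngo et al. adapt both ideas to confounded rewards, and we keep their plan of sampling first and racing second. We know of no later improvement of their bounds in their model.

Sellke and Slivkins (2021) obtain $O(\sqrt{kT})$ Bayesian regret plus an additive constant, for a common, known, independent prior and no confounding. Kalvit et al. (2024) allow private preferences, given a common prior and outside warm-up data. Ramalingam et al. (2026) allow unknown, conflicting priors. They obtain approximate incentive compatibility when agents are unsure of their arrival times and every prior gives each action a non-negligible chance of being best. These works seek compliance from all agents. For the populations in Section 6, exact compliance by all agents is impossible in every round.

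Kallus (2018) and Della Penna (2026) study bandits in which compliance behavior is fixed. Our tail threshold is similar in spirit to the condition on signal distributions that Rosenberg and Vieille (2019) find for efficient social learning.

Several tools are borrowed. Elimination is due to Even-Dar et al. (2006), and the $\sqrt{kT}$ upper bound for ordinary bandits to Audibert and Bubeck (2010). Confidence radii of order $1/n$, and the exponential tails they give, are due to Simchi-Levi et al. (2022). Our lower bounds use changes of measure related to theirs and to those of Fan and Glynn (2021). Our reward correction has a bias equal to a product of two errors, as in doubly robust estimation (Chernozhukov et al., 2018; see also Della Penna, 2026).

## 2 Model

There are $k\ge2$ actions and a known horizon $T$. An unknown state $\omega\in\Omega$ specifies effects $\theta\in[-1,1]^k$ and a baseline reward distribution for each type. In round $t$, an agent arrives with a private type $u_t$, drawn independently from $\mathcal U$. She receives a recommendation $z_t\in[k]$, chooses $x_t\in[k]$, and earns
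$$y_t=\theta_{x_t}+g_t,$$
where $g_t$ is a fresh draw from the baseline distribution of her type. The planner observes $(z_t,x_t,y_t)$. The treatment-control model is the case $k=2$ with one effect fixed at zero.

As in Ngo et al., $\zeta_t=g_t-\mathbb E_\omega g_t$ is sub-Gaussian in every state, over the joint draw of type and baseline. We scale rewards so that it is 1-sub-Gaussian. With $\mu_a=\theta_a+\mathbb E_\omega g_t$, we have $y_t=\mu_{x_t}+\zeta_t$. Given the state, $\zeta_t$ is independent of the past and of $z_t$, but not of $x_t$.

**Beliefs and action choices.** Type $u$ has a prior on $\Omega$, with expectation $\mathbb E_u$. The planner commits to a policy that maps histories to random recommendations. Agent $t$ knows the policy, the population of priors, and $t$. On receiving $z$, she chooses an action $a$ that maximizes $\mathbb E_u[\theta_a\mathbf 1\{z_t=z\}]$. Ties are broken by a fixed rule that does not depend on $t$. By induction on $t$, the action $x_t$ is a function of $(u_t,z_t)$, and this function does not depend on the true state.

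**Regret.** Let $\Delta_a=\max_b\theta_b-\theta_a\in[0,2]$. Define
$$R_T(\omega)=\mathbb E_\omega\sum_{t\le T}\Delta_{x_t},\qquad R_T=\sup_{\omega}R_T(\omega).$$
Regret counts the actions taken, including those of agents who refuse. A bound on $R_T$ also bounds Bayesian regret under every prior.

### 2.1 Instruments and the Rank Condition

**Definition 2.1 (Seed).** For a policy of finite length $L$, let $A_\omega$ be the $Lk\times k$ matrix with entries
$$A_\omega[(t,z),a]=\mathbb P_\omega[z_t=z,\ x_t=a].$$
The policy is a *seed* if $\inf_\omega\sigma_{\min}(A_\omega)>0$.

**Assumption 2.2 (Knowledge).** The planner holds a finite or countable list $\pi^1,\pi^2,\dots$ of finite-length policies. The list does not depend on $T$, and at least one entry is a seed. The planner need not know which.

The compliance properties that Ngo et al. use for their sampling stages make those stages seeds. In their $k$-treatment analysis, the first agent takes action 1. Each $a>1$ is later recommended with probability at least $\rho>0$ in every state. A fraction $p$ of agents then take $a$, and the rest take action 1. The corresponding rows of $A_\omega$ form a triangular matrix with diagonal entries at least $\rho p$, so any $p>0$ suffices. In their binary analysis, two rows with different treatment rates play the same role.

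A planner who knows the constants they assume can thus use a one-element list. A planner who does not can list every rational parameter setting of a family of candidate policies.

**Proposition 2.3 (A seed must exist).** *Suppose $g_t=b_\omega(u_t)+\xi_t$, where $b_\omega$ is uniformly bounded and $\xi_t$ is independent Gaussian noise of fixed positive variance. Suppose each action is uniquely best in some state. If some sequence of policies has $R_T=o(T)$, then a seed exists.*

*Proof sketch.* Low regret yields, for each action, a message on which most agents take it. These rows form a diagonally dominant matrix. Appendix B has the full proof.

### 2.2 Resistance

Let $G_a=\theta_a-\max_{b\ne a}\theta_b$, and write $v^+=\max(v,0)$.

**Definition 2.4 (Resistance).** The resistance of type $u$ is
$$r(u)=\inf\Big\{r\ge1:\ 2\,\mathbb E_u\big[|G_a|e^{-r|G_a|}\big]<\mathbb E_u[G_a^+]\ \text{ for all }a\Big\}.$$
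Its tail is $F(r)=\mathbb P_{u\sim\mathcal U}[r(u)\ge r]$. In particular, $F(1)=1$.

Let $\gamma_u=\min_a\mathbb E_u[G_a^+]$. Since $2ve^{-rv}<1/r$ for $v\ge0$, we have $r(u)\le\max\{1,1/\gamma_u\}$. Ngo et al. rely on a positive lower bound, over all types, on quantities $\tau\,\mathbb P_u[G_a>\tau]\le\mathbb E_u[G_a^+]$. Resistance is therefore bounded in their setting. It can also be exponentially smaller than $1/\gamma_u$, as it is in Section 6.

**Lemma 2.5 (Compliance).** *Suppose $\mathbb E_\omega\exp(r\Delta_{z_t})\le2$ in every state. Then every type with $r(u)<r$ follows every recommendation in round $t$.*

*Proof sketch.* An error of size $v$ has probability at most $2e^{-rv}$. By Definition 2.4, such errors cannot offset the gain from correct advice. Appendix B has the full proof.

## 3 Starting from Complete Non-Compliance

A seed may be a very weak instrument, so we use it only for a pilot estimate. Write $\operatorname{osc}(v)=\max_av_a-\min_av_a$, and let $L_i$ be the length of $\pi^i$.

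> **Algorithm 1 (Pilot).** Input: a length $m$.
>
> 1. For each $i$, run $\pi^i$ exactly $N_i=\lfloor m2^{-i}/L_i\rfloor$ times on a fixed schedule, starting each run from an empty history. Fill any remaining rounds up to $m$ with a constant recommendation and discard their data.
> 2. If round $s$ is step $t$ of a run of $\pi^i$, let $\phi_s$ be the unit vector indexed by $(i,t,z_s)$.
> 3. Output the least-norm minimizer $\tilde\mu$ of $\big\|\sum_s\phi_s(y_s-v_{x_s})\big\|_2$ over $\{v\in\mathbb R^k:\operatorname{osc}(v)\le2\}$.

Let $W=\operatorname{osc}(\tilde\mu-\mu)$. Note that $W\le4$.

**Lemma 3.1 (Pilot error).** *Under Assumption 2.2, there is a constant $K$ such that $\mathbb E_\omega\exp(mW^2/K)\le2$ for all $m$ and $\omega$.*

*Proof sketch.* The residual at $\mu$ has norm of order $\sqrt{km}$. The seed's rows alone give the design matrix a least singular value of order $m$. Appendix C has the full proof.

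## 4 Expanding Partial Compliance

The second stage persuades types in order of resistance. It uses the *corrected reward*
$$\tilde y_t=y_t-\tilde\mu_{x_t}+\tilde\mu_{z_t}.$$
If at most an $\varepsilon$ fraction of agents refuse, then $\tilde y_t$ estimates $\mu_{z_t}$ with bias at most $\varepsilon W$, whatever those agents choose instead. Higher compliance lowers the bias, which makes advice more accurate and raises compliance again.

> **Algorithm 2 (Screening).** Input: $\tilde\mu$, a target $B=2^J$ with integer $J\ge1$, and an integer $h\ge\log(4k)$.
>
> Set $c_0=4608$ and $S_1=[k]$. For each batch $j=1,\dots,J$:
>
> 1. Let $n_j=c_0hB2^j$ and $w_j=2^{-j}/16$.
> 2. For exactly $kn_j$ rounds, recommend the actions in $S_j$ cyclically.
> 3. For $a\in S_j$, let $\hat\mu_{j,a}$ be the average of $\tilde y_t$ over the first $n_j$ rounds of the batch with $z_t=a$.
> 4. Set $S_{j+1}=\{a\in S_j:\hat\mu_{j,a}\ge\max_{b\in S_j}\hat\mu_{j,b}-4w_j\}$.

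Batch lengths are fixed in advance, so each agent knows her batch. Define
$$\varepsilon_j=F(2^{j-1}),\qquad Q=\sum_{j=1}^J2^j\varepsilon_j^2.$$

**Theorem 4.1 (Accuracy and compliance).** *If $m\ge256KhBQ$, the following hold in every state.*

1. *For $1\le j\le J$, we have $\mathbb E_\omega\exp\big(2^j\max_{a\in S_{j+1}}\Delta_a\big)\le2$. Hence, in any round where the policy always recommends from $S_{j+1}$, every type with $r(u)<2^j$ complies.*
2. *$\mathbb E_\omega\min_{a\in S_{J+1}}\Delta_a\le\sqrt{ke^{-h}}/B$.*

*Proof sketch.* We induct over batches, in all states at once. The errors in excess of the widths $w_j$ have a sum with exponential tails at scale $1/B$, with no loss in the number of batches. Appendix D has the full proof.

## 5 The Combined Policy

Part 1 of Theorem 4.1 covers all surviving actions at once. The planner can therefore choose among them adaptively without losing the compliance it guarantees.

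### 5.1 Recommendation Policy $\pi^\star$

1. Run Algorithm 1 with length $m$.
2. Run Algorithm 2 with parameters $B$ and $h$.
3. In each remaining round, recommend an action $a\in S_{J+1}$ that maximizes
$$\bar y_a+\frac{\sqrt{2T/k}}{T_a}.$$
Here $T_a$ counts the earlier rounds of this stage in which $a$ was recommended, and $\bar y_a$ is their average reward. The index is infinite when $T_a=0$.

The policy stops at round $T$, whichever stage it has reached.

### 5.2 Regret Analysis

**Theorem 5.1 (Finite-horizon regret).** *Under Assumption 2.2, if $m\ge256KhBQ$, then $\pi^\star$ satisfies*
$$R_T\le4\sqrt{2kT}+2k+2m+8c_0khB\big(J+\mathbb E\min\{r(u),B\}\big)+T\Big(6F(B)+\frac{\sqrt{ke^{-h}}}{B}\Big).$$

*Proof sketch.* Theorem 4.1 controls the screening stage. The last stage is a bandit problem whose mean rewards are perturbed by at most $2F(B)$. Appendix E has the full proof.

**Theorem 5.2 (Main theorem).** *Under Assumption 2.2, the policy $\pi^\star$ with the parameters below has the following regret.*

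- *(a) If $\mathbb E[r(u)\log^2r(u)]<\infty$, then $R_T\le6\sqrt{kT}$ for all sufficiently large $T$.*
- *(b) If $F(r)=O(1/r)$, then $R_T=O(\sqrt{T\log T})$.*
- *(c) If $F(r)=O(r^{-\alpha})$ with $0<\alpha<1$, then $R_T=O(T^{1-\alpha/2})$.*

| Case | $B$, rounded down to a power of 2 | $h$, rounded up | $m$, rounded up |
|---|---|---|---|
| (a) | $\sqrt T/\log^2T$ | $\log(4k\log^6T)$ | $\sqrt T/\log T$ |
| (b) | $\sqrt{T/\log T}$ | $\log(4k)$ | $\sqrt T$ |
| (c) | $\sqrt T$ | $\log(4k)$ | $T^{1-\alpha/2}$ |

*Proof sketch.* Substitute into Theorem 5.1. Appendix E has the full proof.

The parameters in (a) and (b) depend only on $k$ and $T$, and (c) also uses $\alpha$. The threshold on $T$ in (a) and the constants in (b) and (c) depend on $k$, the state space, the population and the list.

For an explicit bound at every horizon, suppose $r(u)\le\bar r$ and the planner knows $\bar r$ and $K$. Let $B$ be the least power of two above $\bar r$, and set $h=\lceil\log(4kT^2)\rceil$ and $m=\lceil512KhB^2\rceil$. Then $Q\le2B$ and $F(B)=0$, so Theorem 5.1 gives, with an absolute implied constant,
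$$R_T\le6\sqrt{kT}+O\big((k+K)\,\bar r^{\,2}\log(kT)\big).$$

## 6 Lower Bounds

Part (a) is optimal up to the constant. Suppose $\Omega$ contains every $\theta\in[0,1]^k$ with standard Gaussian baselines independent of type. In these states, the planner and the agents together form a randomized bandit algorithm. Any such algorithm has worst-case regret at least $\sqrt{(k-1)T}/27$ for $T\ge k-1$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

For the dependence on the tail, we use the treatment-control model with the truncated Gaussian priors from the experiments of Ngo et al.

**Population $\mathcal U_\alpha$.** Fix $\alpha>0$. Control (action 0) has effect 0, and treatment (action 1) has effect $\theta\in[-1,1]$.

- A type is a symmetrically distributed real number $\lambda$, with $\mathbb P[|\lambda|\ge v]=v^{-\alpha}$ for $v\ge1$.
- The baseline is $g_t=\beta\operatorname{sgn}(\lambda_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1/2)$. The state is $(\theta,\beta)$, where $|\beta|\le1/8$.
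- Type $\lambda$ believes that $\theta$ is $\mathcal N(\lambda,1)$ truncated to $[-1,1]$, and that $\beta$ is independent and uniform.

**Lemma 6.1.** *The population $\mathcal U_\alpha$ has a seed, and $r(\lambda)\le8|\lambda|$. Hence $F(r)\le(8/r)^\alpha$.*

Here $\gamma_\lambda=e^{-\Omega(|\lambda|)}$. The sufficient condition of Ngo et al. therefore certifies compliance only for $|\lambda|=O(\log T)$, which leaves out order $T/\log^\alpha T$ agents.

**Theorem 6.2 (Optimal rates).** *On $\mathcal U_\alpha$, the infimum of $R_T$ over all policies, including those designed for this population, is*
$$\Theta(\sqrt T)\ \text{ if }\alpha>1,\qquad\Theta(\sqrt{T\log T})\ \text{ if }\alpha=1,\qquad\Theta(T^{1-\alpha/2})\ \text{ if }\alpha<1.$$

*Proof sketch.* For both types $\pm\Lambda$ to comply, a recommendation must detect the sign of effects of size about $1/\Lambda$. This forces $\Lambda=O(\sqrt T)$. It also requires exploration at every dyadic scale of $|\theta|$ between $1/\Lambda$ and 1. Rounds that explore at scale $\delta$ lose the types with $|\lambda|\gg1/\delta$. At $\alpha=1$ all scales cost the same, which produces the logarithm.

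**Proposition 6.3 (Arbitrary messages).** *Even if the planner may send arbitrary messages, every policy on $\mathcal U_\alpha$ has $R_T=\Omega(T^{1/(1+\alpha)})$.*

Appendix F proves all three statements.

## 7 Conclusion

Confounding and voluntary participation do not change the $\sqrt{kT}$ minimax rate, provided a seed is available and resistance has slightly more than a first moment. Below the first moment, the agents who remain unconvinced determine the rate.

**Future work.** Our matching bounds for $\alpha\le1$ concern two actions, and the best dependence on $k$ in that range is open. So is attaining all three rates without knowing $\alpha$. Like Ngo et al., we assume that treatment effects are the same for all types.

## References

- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
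- N. Della Penna. What do we care about in bandits with noncompliance? arXiv:2603.09532, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. Preprint, 2021.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.
- N. Kallus. Instrument-armed bandits. *ALT*, 2018.
- A. Kalvit, A. Slivkins and Y. Gur. Incentivized exploration via filtered posterior sampling. arXiv:2402.13338, 2024.
- I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *EC*, 2015.
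- D. Ngo, L. Stapleton, V. Syrgkanis and Z. S. Wu. Incentivizing compliance with algorithmic instruments. arXiv:2107.10093, 2021.
- R. Ramalingam, O. Bastani and A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.
- D. Rosenberg and N. Vieille. On the efficiency of social learning. *Econometrica*, 2019.
- M. Sellke and A. Slivkins. The price of incentivizing exploration. *EC*, 2021.
- D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

## Appendix A: Standard Facts

A variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{vX}\le e^{s^2v^2/2}$ for all real $v$.

1. A centered variable lying in an interval of length $\ell$ is $\ell/2$-sub-Gaussian (Hoeffding).
2. The sum of an $s$-sub-Gaussian and an $s'$-sub-Gaussian variable is $(s+s')$-sub-Gaussian, even if they are dependent (Hölder).
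3. An average of $n$ independent $s$-sub-Gaussian variables exceeds $v$ in absolute value with probability at most $2e^{-nv^2/(2s^2)}$.
4. A nonnegative supermartingale started at 1 ever reaches $v$ with probability at most $1/v$ (Ville).
5. For any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).

## Appendix B: Proofs for Section 2

**Proof of Proposition 2.3.** Let $\omega^a$ be a state in which $a$ is uniquely best. Fix $T$ so large that, for each $a$, some round $t_a$ has $\mathbb P_{\omega^a}[x_{t_a}=a]>1/2$. Then there is a message $z^a$, sent in round $t_a$ with positive probability under $\omega^a$, on which more than half of the population takes $a$.

Let row $a$ of $\Gamma$ be the distribution of actions on that message. The stochastic matrix $\Gamma$ does not depend on the state. Its diagonal entries exceed $1/2$, so it is invertible. The rows $(t_a,z^a)$ of $A_\omega$ form the matrix $\operatorname{diag}(\mathbb P_\omega[z_{t_a}=z^a])\,\Gamma$.

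Let $s^2$ be the noise variance, and let $|b_\omega|\le\bar b$. Given the type and action, mean rewards in two states differ by at most $d=2+2\bar b$. The likelihood ratio of the full record, including types, thus has second moment at most $e^{Td^2/s^2}$. By Cauchy–Schwarz,
$$\mathbb P_\omega[z_{t_a}=z^a]\ge\mathbb P_{\omega^a}[z_{t_a}=z^a]^2\,e^{-Td^2/s^2}$$
for every $\omega$. Hence $\inf_\omega\sigma_{\min}(A_\omega)>0$. ∎

**Proof of Lemma 2.5.** For $b\ne a$ we have $\theta_a-\theta_b\ge G_a$, so
$$(\theta_a-\theta_b)\mathbf 1\{z_t=a\}\ \ge\ G_a^+-|G_a|\mathbf 1_E,$$
where $E=\{G_a>0,\,z_t\ne a\}\cup\{G_a<0,\,z_t=a\}$. On $E$ we have $\Delta_{z_t}\ge|G_a|$. Markov's inequality gives $\mathbb P_\omega[E]\le2e^{-r|G_a|}$ in each state. Averaging over the prior,
$$\mathbb E_u[(\theta_a-\theta_b)\mathbf 1\{z_t=a\}]\ge\mathbb E_u[G_a^+]-2\,\mathbb E_u\big[|G_a|e^{-r|G_a|}\big].$$
The right side is nondecreasing in $r$, so it is positive for $r>r(u)$. ∎

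## Appendix C: Proof for Section 3

**Proof of Lemma 3.1.** Each run ignores all data from outside that run. By induction on its steps, its recommendations have the same law in each state as in the stand-alone policy, so its agents respond in the same way. Given $\omega$, the runs are therefore independent copies of the listed policies.

Set $\hat A=\sum_s\phi_se_{x_s}^\top$ and $M=\sum_s\phi_s\zeta_s$. The objective at $v$ equals $\|M-\hat A(v-\mu)\|$, and $\mu$ is feasible. Thus $\|\hat A(\tilde\mu-\mu)\|\le2\|M\|$, and
$$W\le4\|M\|/\sigma_{\min}(\hat A).\tag{1}$$

*The numerator.* Fix a vector $v$ indexed by triples $(i,t,z)$ with $N_i>0$. Condition on the past and on $z_s$, one round at a time, and use $v_{i,t,z_s}^2\le\sum_zv_{i,t,z}^2$. This gives
$$\mathbb E_\omega e^{\langle v,M\rangle}\le\exp\Big(\tfrac12\sum_{i,t,z}N_iv_{i,t,z}^2\Big).$$
Following Hsu et al. (2012), average over $v\sim\mathcal N(0,I/(2km))$. Since $\sum_{i,t,z}N_i\le km$,
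$$\mathbb E_\omega e^{\|M\|^2/(4km)}\le\prod_{i,t,z}\Big(1-\frac{N_i}{2km}\Big)^{-1/2}\le\sqrt2.\tag{2}$$

*The denominator.* Let $\pi^i$ be a seed, with $\sigma_0=\inf_\omega\sigma_{\min}(A_\omega)$. Its block of $\hat A$ has mean $N_iA_\omega$, and each of its $L_ik^2$ entries is a sum of $N_i$ independent indicators. If every entry is within $N_i\sigma_0/(2k\sqrt{L_i})$ of its mean, then $\sigma_{\min}(\hat A)\ge N_i\sigma_0/2$. By Hoeffding's inequality, this fails with probability at most $2L_ik^2\exp(-N_i\sigma_0^2/(2k^2L_i))$.

For $m\ge2^iL_i$ we have $N_i\ge m/(2^{i+1}L_i)$. Together with (1), (2) and $W\le4$, this gives constants $C,c>0$, independent of $m$ and $\omega$, such that
$$\mathbb P_\omega[W>w]\le Ce^{-cmw^2}\quad\text{for all }w\ge0.$$
Enlarging $C$ covers the finitely many smaller $m$. With $K=(1+C)/c$, integrating the tail gives $\mathbb E_\omega e^{mW^2/K}\le1+C/(cK-1)=2$. ∎

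## Appendix D: Proof for Section 4

**Proof of Theorem 4.1.** The induction hypothesis for $j$ is that, in each batch $i\le j$, at most an $\varepsilon_i$ fraction of the population refuses any given recommendation. It holds for $j=1$ because $\varepsilon_1=1$. We show that it implies the moment bound in part 1 for $j$, in every state. Lemma 2.5 then gives the hypothesis for $j+1$.

Fix a state, and let $\mathcal F_i$ be the history before batch $i$, including the pilot.

*Step 1: bias and noise.* Put $d=\tilde\mu-\mu$. When $z_t=a$,
$$\tilde y_t-\mu_a=\zeta_t+(d_a-d_{x_t}).$$
Given $\mathcal F_i$, the rounds of batch $i$ are independent. The term $d_a-d_{x_t}$ vanishes when the agent complies, so its conditional mean is at most $\varepsilon_iW$ in absolute value. It also lies in an interval of length $W\le4$. By Facts 1 and 2, the centered $\tilde y_t$ is conditionally 3-sub-Gaussian.

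Let $Z_i=\max_{a\in S_i}|\hat\mu_{i,a}-\mathbb E[\hat\mu_{i,a}\mid\mathcal F_i]|$, and define
$$X_i=(Z_i-w_i)^+,\qquad Y_i=(\varepsilon_iW-w_i)^+,\qquad D_j=\sum_{i\le j}(X_i+Y_i).$$
Then
$$E_i:=\max_{a\in S_i}|\hat\mu_{i,a}-\mu_a|\le2w_i+X_i+Y_i.$$

*Step 2: the surviving actions.* Let $\mu^{(i)}=\max_{a\in S_i}\mu_a$. If a maximizer survives batch $i$, then $\mu^{(i+1)}=\mu^{(i)}$. Otherwise the empirical leader, which always survives, has mean at least $\mu^{(i)}+4w_i-2E_i$. In both cases,
$$\mu^{(i)}-\mu^{(i+1)}\le2(X_i+Y_i).$$
Also, each $a\in S_{j+1}$ has $\mu_a\ge\mu^{(j)}-4w_j-2E_j$. Summing over batches,
$$\min_{a\in S_{j+1}}\Delta_a\le2D_j,\qquad\max_{a\in S_{j+1}}\Delta_a\le8w_j+2D_j.\tag{3}$$

*Step 3: excess noise.* We have $n_i/18=256hB2^i$. By Fact 3 and a union bound, for $v\ge0$,
$$\mathbb P[X_i>v\mid\mathcal F_i]\le2ke^{-n_i(w_i+v)^2/18}\le\delta_ie^{-32hBv},\qquad\delta_i:=2ke^{-h2^{J-i}}.$$
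Since $h\ge\log(4k)>2$, we have $\sum_i\delta_i\le4ke^{-h}\le1$. Integrating the tail gives
$$\mathbb E[e^{4BX_i}\mid\mathcal F_i]\le1+\frac{4\delta_i}{32h-4}\le e^{\delta_i/15}.$$
By successive conditioning, $\mathbb E\exp(4B\sum_{i\le j}X_i)\le e^{1/15}$.

*Step 4: excess bias.* The inequality $(v-w)^+\le v^2/(4w)$ gives $Y_i\le4\cdot2^i\varepsilon_i^2W^2$. Hence
$$4B\sum_{i\le j}Y_i\le16BQW^2\le\frac{mW^2}{16hK}.$$
Lemma 3.1 and Jensen's inequality give $\mathbb E\exp(4B\sum_{i\le j}Y_i)\le2^{1/32}$.

*Step 5: part 1.* By Cauchy–Schwarz,
$$\mathbb Ee^{2BD_j}\le\big(e^{1/15}2^{1/32}\big)^{1/2}<1.05.\tag{4}$$
Now use (3), together with $2^j\le B$ and $2^j\cdot8w_j=1/2$:
$$\mathbb E\exp\Big(2^j\max_{a\in S_{j+1}}\Delta_a\Big)\le1.05\,e^{1/2}<2.$$
This completes the induction.

*Step 6: part 2.* If $Y_i>0$, then $W^2>w_i^2/\varepsilon_i^2\ge1/(256BQ)$, and so $mW^2/K>h$. This last event has probability at most $2e^{-h}$. With Step 3,
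$$\mathbb P[D_J>0]\le(4k+2)e^{-h}\le5ke^{-h}.$$
From (4) and $e^v\ge1+v^2/2$ for $v\ge0$, we get $\mathbb ED_J^2\le1/(40B^2)$. Cauchy–Schwarz gives $2\mathbb ED_J\le\sqrt{ke^{-h}}/B$, and (3) finishes the proof. ∎

## Appendix E: Proofs for Section 5

**Proof of Theorem 5.1.** Extend the game so that the first two stages finish and the third lasts $T$ rounds. This leaves the first $T$ rounds unchanged and can only add regret. Fix a state. We use
$$\Delta_{x_t}\le\Delta_{z_t}+2\cdot\mathbf 1\{x_t\ne z_t\}.$$

*Stages 1 and 2.* The pilot costs at most $2m$. For $j\ge2$, Theorem 4.1 and Jensen's inequality bound the expected cost of a round in batch $j$ by $2^{1-j}+2\varepsilon_j$. The same bound holds for $j=1$, since $\varepsilon_1=1$. Summing a geometric series for each type gives
$$Q\le\sum_{j\le J}2^j\varepsilon_j\le4\,\mathbb E\min\{r(u),B\}.\tag{5}$$
So screening costs at most
$$\sum_{j\le J}kn_j(2^{1-j}+2\varepsilon_j)\le8c_0khB\big(J+\mathbb E\min\{r(u),B\}\big).$$

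*Stage 3.* Put $\varepsilon=F(B)$ and $c=\sqrt{2T/k}$. By Theorem 4.1, at most an $\varepsilon$ fraction of the population refuses in each round. Condition on the first two stages, and let $a^\circ$ be a best action in $S_{J+1}$.

Given the past and $z_t$, the mean of $y_t$ is within $2\varepsilon$ of $\mu_{z_t}$. The centered reward is 2-sub-Gaussian by Facts 1 and 2. Let $M_a(t)$ be the sum of these centered rewards over the $T_a(t)$ rounds of this stage, up to round $t$, in which $a$ was recommended. For $v>0$, the process $\exp(\pm vM_a(t)/2-v^2T_a(t)/2)$ is a supermartingale. For either sign and any $s\ge0$, Fact 4 gives
$$\mathbb P[\exists t:\ \pm M_a(t)\ge s+vT_a(t)]\le e^{-sv/2}.$$
Define
$$U=\sup_{t:\,T_{a^\circ}(t)\ge1}\frac{(-M_{a^\circ}(t)-c)^+}{T_{a^\circ}(t)},\qquad V_a=\sup_t\big(M_a(t)-2T_a(t)/c\big)^+.$$
Integrating the tail bound gives $\mathbb EU\le2/c$ and $\mathbb EV_a\le c$.

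The index of $a^\circ$ is always at least $\mu_{a^\circ}-2\varepsilon-U$. After $n\ge1$ recommendations, the index of $a$ is at most $\mu_a+2\varepsilon+2/c+(V_a+c)/n$. Compare the two at the last recommendation of $a$, and let $T_a$ denote the final count. Since $\mu_{a^\circ}-\mu_a\le2$,
$$T_a(\mu_{a^\circ}-\mu_a)\le2+T_a(4\varepsilon+2/c+U)+V_a+c.$$
This also holds when $T_a\le1$. Summing over $a\in S_{J+1}$ and taking expectations,
$$\mathbb E\sum_aT_a(\mu_{a^\circ}-\mu_a)\le2k+4\varepsilon T+4T/c+2kc=2k+4\varepsilon T+4\sqrt{2kT}.$$
Refusals add at most $2\varepsilon T$. By Theorem 4.1, the gap of $a^\circ$ adds at most $T\sqrt{ke^{-h}}/B$ in expectation. Adding the three stages proves the bound. ∎

**Proof of Theorem 5.2.** In each case we check that $hBQ=o(m)$, so that Theorem 5.1 applies for large $T$.

(a) By (5), $Q=O(1)$. Thus $hBQ=O(\sqrt T\log\log T/\log^2T)=o(m)$. The terms $m$, $hB(J+\mathbb Er)$ and $T\sqrt{ke^{-h}}/B$ are all $o(\sqrt T)$. Moreover,
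$$F(B)\le\frac{\mathbb E[r\log^2r\cdot\mathbf 1\{r\ge B\}]}{B\log^2B}=o(T^{-1/2}).$$
Hence $R_T\le(4\sqrt2+o(1))\sqrt{kT}$, and $4\sqrt2<6$.

(b) Here $Q=O(1)$ and $B=o(m)$. Also $\mathbb E\min\{r,B\}=O(\log B)$. The regret is $O(\sqrt T+B\log B+T/B)=O(\sqrt{T\log T})$.

(c) Here $Q=O(J\max\{1,B^{1-2\alpha}\})=o(B^{1-\alpha})$, so $hBQ=o(m)$. Also $\mathbb E\min\{r,B\}=O(B^{1-\alpha})$. The regret is $O(m+B^{2-\alpha}+TB^{-\alpha})=O(T^{1-\alpha/2})$. ∎

## Appendix F: Proofs for Section 6

Type $\lambda$ has prior density proportional to $f_\lambda(\theta)=e^{\lambda\theta-\theta^2/2}$ on $[-1,1]$. The baseline has mean zero and variance proxy at most $1/64+1/2$, so it is 1-sub-Gaussian.

**Proof of Lemma 6.1.** Here $G_1=\theta$ and $G_0=-\theta$. Let $\ell=|\lambda|\ge1$. Then
$$2\int_{-1}^1|v|e^{-8\ell|v|}f_\lambda(v)\,dv\le\frac4{49\ell^2}<\frac{e^{-3/2}}{2\ell^2}\le\int_0^{1/\ell}vf_\lambda(\pm v)\,dv.$$
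Hence $r(\lambda)\le8\ell$.

For the seed we use hidden exploration, as in Ngo et al. Send a constant message for $n$ rounds, so that exactly the types with $\lambda>0$ take treatment. The statistic $\frac2n\sum_{t\le n}(2x_t-1)y_t$ converges almost surely to $\theta+2\beta$. In round $n+1$, recommend treatment if this statistic exceeds $1/2$, or if an independent coin of bias $1/n$ lands heads.

For each $\lambda$,
$$\mathbb E_\lambda[\theta\mathbf 1\{z_{n+1}=1\}]\longrightarrow\mathbb E_\lambda[\theta\mathbf 1\{\theta+2\beta>1/2\}]>0.$$
So for some $n$, a fraction $q\ge3/4$ of agents follows that recommendation. The matrix $A_\omega$ then has the rows $(\frac12,\frac12)$ and $p_\omega(1-q,q)$, with $p_\omega\ge1/n$. This is a seed. ∎

**Proof of Theorem 6.2.** The upper bounds follow from Theorem 5.2 and Lemma 6.1. For the lower bounds, fix any policy. Let $P_\theta$ be the law of the full $T$-round record, including the types and a uniformly drawn $\beta$. Let $N(v)$ be the expected number of treated agents under $P_{-v}$. Changing $\theta$ alters only the conditional reward distribution of treated agents. By the chain rule,
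$$\mathrm{KL}(P_{-v}\|P_{v'})=(v+v')^2N(v).\tag{6}$$

*The case $\alpha>1$.* Take $v=T^{-1/2}$. Fact 5 gives $P_{-v}[x_t=1]+P_v[x_t=0]\ge e^{-4}/2$ in every round. Hence $R_T\ge e^{-4}\sqrt T/4$.

*What compliance requires.* For the other cases, define
$$\eta_t=P_1[x_t=0]+P_{-1}[x_t=1]+1/T,\qquad H=\sum_{t\le T}\eta_t\le2R_T+1.$$
Consider a round with $\eta_t<1/4$. One message, which we call $+$, must lead at least a $1-\eta_t$ fraction of the population to treatment. The other, called $-$, must lead at least that fraction to control. Put
$$\Lambda_t=(4\eta_t)^{-1/\alpha}>1,\qquad e_t(v)=P_{-v}[z_t=+]+P_v[z_t=-].$$

The types $\lambda\le-\Lambda_t$ have mass $2\eta_t$, so one of them takes treatment on message $+$. The function
$$\lambda\mapsto\int_{-1}^1\theta f_\lambda(\theta)P_\theta[z_t=+]\,d\theta$$
is nonnegative at that type and has nonnegative derivative. It is therefore nonnegative at $-\Lambda_t$, which gives
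$$e^{-1/2}\int_0^1ve^{\Lambda_tv}P_{-v}[z_t=+]\,dv\le\int_0^\infty ve^{-\Lambda_tv}\,dv=\Lambda_t^{-2}.$$
The symmetric argument applies to message $-$. Adding the two bounds,
$$\int_0^1ve^{\Lambda_tv}e_t(v)\,dv\le4\Lambda_t^{-2}.\tag{7}$$
On the other hand, (6) and Fact 5 give
$$e_t(v)\ge\tfrac12e^{-4v^2N(v)}.\tag{8}$$
If all types complied in some round, (7) would hold for arbitrarily large $\Lambda_t$, contradicting (8). This proves the impossibility claim in Section 1.1.

*The case $\alpha<1$.* Restrict (7) to $v\le T^{-1/2}$, and use (8) with $N(v)\le T$. This gives $e^{-4}/(4T)\le4\Lambda_t^{-2}$, so $\Lambda_t\le30\sqrt T$. Therefore
$$\eta_t\ge\tfrac14(30\sqrt T)^{-\alpha}.$$
The same bound holds trivially when $\eta_t\ge1/4$. Summing over rounds gives $H=\Omega(T^{1-\alpha/2})$, and so $R_T=\Omega(T^{1-\alpha/2})$.

*The case $\alpha=1$.* We may assume that $T$ is large and $H\le T^{2/3}$. We bound $\int_0^1N(v)\,dv$ from both sides.

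Some round has $\eta_t\le H/T<1/4$. For that round, write $\Lambda=\Lambda_t\ge T/(4H)$. Let
$$I=\lfloor\log_2(\Lambda/3)\rfloor\ge\tfrac13\log_2T-5.$$
For $\delta=2^{-i}$ with $1\le i\le I$, restrict (7) to $[\delta,2\delta]$. By (8) and Jensen's inequality,
$$\frac4{\Lambda^2}\ge\frac{\delta^2}2\exp\Big(\Lambda\delta-16\delta\int_\delta^{2\delta}N(v)\,dv\Big).$$
Since $\Lambda\delta\ge3$, the exponent must be negative. Thus $\int_\delta^{2\delta}N\ge\Lambda/16$. Summing over the $I$ intervals,
$$\int_0^1N(v)\,dv\ge\frac{IT}{64H}.\tag{9}$$

For the other direction, consider any round with $\eta_t<1/4$. There $P_{-v}[x_t=1]\le\eta_t+e_t(v)$. Split the integral at $1/\Lambda_t$, and use $P_{-v}[x_t=1]\le1$ below that point and (7) above it:
$$\int_0^1P_{-v}[x_t=1]\,dv\le\frac1{\Lambda_t}+\eta_t+\Lambda_t\int_0^1v\,e_t(v)\,dv\le\eta_t+\frac5{\Lambda_t}=21\eta_t.$$
The bound $21\eta_t$ is trivial when $\eta_t\ge1/4$. Hence $\int_0^1N\le21H$. With (9), this gives $H^2\ge IT/1344$, so $R_T=\Omega(\sqrt{T\log T})$. ∎

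**Proof of Proposition 6.3.** Identity (6) holds for any message space. Write $R=R_T$, so that $N(1)\le R$. Fix a round and a type $\lambda>0$. Let $E$ be the event that the message sent would lead this type to choose control, and suppose $P_{-1}[E]\ge1/2$.

For $v\in[1/2,1]$, (6) and the data-processing inequality give
$$4R\ge\tfrac12\log(1/P_v[E])-\log2,$$
so $P_v[E]\ge e^{-8R}/4$. Control is a best response on $E$, so $\int\theta f_\lambda(\theta)P_\theta[E]\,d\theta\le0$. Therefore
$$\frac1{16}e^{(\lambda-1)/2-8R}\le\int_{1/2}^1vf_\lambda(v)P_v[E]\,dv\le\int_0^1vf_\lambda(-v)\,dv\le\frac12.$$
This forces $\lambda<16R+6$.

Thus, when $\theta=-1$, every type with $\lambda\ge16R+6$ takes treatment with probability at least $1/2$ in each round. These types have mass $\frac12(16R+6)^{-\alpha}$. Hence $R\ge\frac T4(16R+6)^{-\alpha}$, which gives $R=\Omega(T^{1/(1+\alpha)})$. ∎
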